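# Exact Attraction and Avoidance Detection from Markov Movements on Unknown Landscapes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attraction and avoidance between moving objects are commonly assessed by permuting one trajectory. The permuted trajectories break speed limits and ignore the landscape, and the test cannot tell which object reacts to which.

We remove both defects when the tested object moves as a Markov chain. On a discrete set of locations, the chain may be entirely unknown. In continuous space, a mobility kernel is known and the habitat is an arbitrary unknown measure. We first give a linear-time permutation that has exactly the law of the original trajectory. We then give a test of the hypothesis that one object does not react to the other. It is valid at every sample size, whatever the other object does, including pursuit.

Finally, we bound the evidence that this test loses against an oracle that knows the landscape. Suppose that reactions are weak exponential tilts, that space is finely partitioned, and that the other object satisfies two dispersal conditions. At small significance levels, the test then has the oracle's detection threshold, including the leading constant. The dispersal conditions hold for the lazy random walk on every large connected graph of bounded degree. No mixing or covering assumption is made on the tested object.

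## 1. INTRODUCTION

Tracking data record where animals and people go, and a basic use of such data is to decide whether one individual seeks out or avoids another. Li et al. [13] count the meetings of two trajectories and compare the count with the counts obtained after permuting one of them uniformly at random. They observe that the permuted trajectories may be impossible. They ask for a method that preserves distance constraints, landscape constraints and periodic patterns, and that allows weighted meetings.

Two difficulties arise. First, the orders that respect a speed limit are Hamiltonian paths in a geometric graph, and finding such paths is NP-hard in general [10]. The right distribution on these paths should also reflect a landscape that we do not observe.

Second, attraction and avoidance are directed: the presence of one object changes the movement of the other. A test of independence rejects when a predator follows prey that ignores it. Comparing the prey with its own earlier behavior does not help either.

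**Example 1.** *At every visit to a junction, a deer turns left or right by a fair coin. A wolf waits on the side that the deer took last time. The deer's previous turn always points at the wolf, while its current turn does so half of the time. Compared with its past, the deer appears to avoid the wolf.*

Our remedy is to compare each step with the *later* departures from the same place. The other object has not seen these yet. Whether they exist depends on the current step, which could introduce a new bias. We show that this bias disappears exactly when the last departure from each place is left out.

The contributions are as follows. All assume the Markov model of Section 2.2.

- We give a linear-time permutation that preserves the law of the trajectory on every landscape (Theorem 1).
- We give a directed significance value that is valid against every behavior of the other object. It allows weighted meetings and needs no Monte Carlo simulation (Theorem 2).
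- For exponential-tilt reactions of strength at most 1/2, we bound the loss against the oracle by counts of encounters. This yields a confidence set for the degree of the relationship (Theorem 3, Corollary 1).
- For weak reactions, fine partitions and a dispersing partner, we show that the test attains the oracle's threshold at small levels (Theorem 4, Corollary 2).

Section 2 defines the problem. Sections 3 and 4 construct the permutation and the test, and Section 5 analyzes the power of the test. Sections 6–8 contain related work, discussion and conclusions.

## 2. A BACKGROUND MODEL FOR MOVEMENTS

### 2.1 Preliminaries

The tested object has trajectory $S=s_0s_1\cdots s_n$ in a standard Borel space. *Step $t$* goes from $s_{t-1}$ to $s_t$. The other object has trajectory $R=r_1\cdots r_n$, where $r_t$ is its position just before step $t$.

A measurable function $g(r,y)\in[0,1]$ gives the weight of a meeting. For the indicator that $r$ and $y$ are within distance $d$, the sum $\sum_t g(r_t,s_t)$ is the meeting frequency of [13].

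The space is partitioned into countably many measurable *cells*.

### 2.2 Probabilistic Background Model

We are given a *mobility kernel* $\varphi(x,y)\ge0$, which may encode a speed limit. Each cell $h$ has an unknown measure $\mu_h$. These measures form the *landscape*. From $x\in h$, an undisturbed object moves according to

$$P(x,dy)=\frac{\varphi(x,y)\,\mu_h(dy)}{Z(x)},\qquad 0<Z(x)=\int\varphi(x,y)\,\mu_h(dy)<\infty .$$

No regularity of $\mu_h$ is assumed. The model includes the following cases.

- With a common measure $\mu_h=\mu$, it is the step-selection model of movement ecology [8] with an arbitrary habitat.
- With countably many locations, singleton cells and $\varphi\equiv1$, it is an arbitrary unknown Markov chain.
- With the time of day added to the state and to the cell label, it allows daily patterns.

**Definition 2.1.** *(Neutrality) $S$ is neutral toward $R$ if, for some landscape and all $t$, the law of $s_t$ given $s_0,\dots,s_{t-1},r_1,\dots,r_t$ is $P(s_{t-1},\cdot)$.*

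The law of $r_t$ given the past is called the *policy* of $R$. It is unrestricted, and may depend on the landscape and on the whole past of $S$. We write $\mathbb P_0$ for a neutral law.

### 2.3 Avoidance and Attraction Relationships

**Definition 2.2.** *(Reaction of degree $\theta$) Under $\mathbb P_\theta$, the starting law and the policy are those of $\mathbb P_0$, and $s_t$ has conditional law proportional to $e^{\theta g(r_t,y)}P(s_{t-1},dy)$.*

Positive $\theta$ is attraction and negative $\theta$ is avoidance. An oracle that knows the landscape can compute the likelihood ratio

$$L(\theta)=\frac{d\mathbb P_\theta}{d\mathbb P_0}=\prod_{t=1}^n\frac{e^{\theta g(r_t,s_t)}}{\int e^{\theta g(r_t,y)}P(s_{t-1},dy)} .$$

By the Neyman–Pearson lemma, this is the best possible test statistic.

### 2.4 Problem Definition

**Problem 1.** *Permute the locations of a neutral trajectory without changing its law and without knowing the landscape.*

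**Problem 2.** *Test neutrality at level $\alpha$ for all landscapes and all policies, with power close to that of the oracle.*

## 3. FEASIBLE PERMUTATIONS

### 3.1 Marks and Legs

For each cell, fix a measurable function $\varphi_h$ with $0\le\varphi_h(y)\le\varphi(x,y)$ for all $x\in h$. We *mark* an observed step from $x\in h$ to $y$ with probability $\varphi_h(y)/\varphi(x,y)$, using independent coins. This is retrospective regeneration [14, 15]. The marking probability does not involve the landscape.

Under $\mathbb P_0$, a step from $x\in h$ is marked and lands in $dy$ with probability

$$\frac{\varphi_h(y)\mu_h(dy)}{Z(x)}=(1-\varepsilon(x))\,Q_h(dy).$$

Here $Q_h$ is the probability measure proportional to $\varphi_h\mu_h$, and $\varepsilon(x)$ is the probability of an unmarked step. The measure $Q_h$ does not depend on $x$. Cells with $\int\varphi_h\,d\mu_h=0$ have no marked steps.

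Let $\varepsilon=\sup_x\varepsilon(x)$. Its value affects power but not validity. For singleton cells we can take $\varphi_h=\varphi(x,\cdot)$, so $\varepsilon=0$. If $\varphi_h\ge(1-\beta)\varphi(x,\cdot)$ throughout every cell, then $\varepsilon\le\beta$ on every landscape.

The marked steps cut $S$ into *legs*. A leg *from $h$* begins at the destination of a marked step out of $h$. It ends at the point from which the next marked step departs. An initial leg begins at $s_0$.

Since $Q_h$ does not depend on the departure point, we can generate the marked chain as follows. Draw the initial leg. Independently, give each cell a stack $\Lambda_{h,1},\Lambda_{h,2},\dots$ of i.i.d. legs, which may be infinite. Whenever a leg ends in $h$, append the next unread leg of $h$. Stop after $n$ steps.

Let $n_h$ be the number of legs read from $h$, and let $y_{h,j}\sim Q_h$ be the first point of $\Lambda_{h,j}$. The policy can be written as $r_t=f_t(s_0,\dots,s_{t-1},\omega)$, where $\omega$ is independent of all legs.

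### 3.2 Shuffling Legs

The next lemma is the last-exit argument behind the BEST theorem [1].

**Lemma 1.** *Permute $\Lambda_{h,1},\dots,\Lambda_{h,n_h-1}$ arbitrarily in each stack. The new walk reads the same legs, and its final leg is the same and starts at the same time.*

*Proof.* Assume some step is marked. Draw each leg that was read as an arc from its cell to the cell where it ends. The initial leg starts at a source, and the final leg, which contains $s_n$, ends at a sink. Every cell $h$ has $n_h$ incoming and $n_h$ outgoing arcs. The last outgoing arcs form a tree directed toward the sink, because starting times increase along them.

Run the new walk. Each arrival at $h$ uses a different incoming arc, so the walk cannot exhaust the $n_h$ legs of $h$ and return for another. It therefore eventually takes the final leg.

If the last outgoing arc of a cell has been used, then all of its outgoing arcs have been used, and hence all of its incoming arcs. The latter include the last arcs of its children in the tree. By induction from the sink, all arcs have been used once the final leg is taken. □

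**Lemma 2.** *For each possible count vector $(n_h)$, fix a group of permutations of the kind in Lemma 1. Applying a uniform element of the group of the observed count vector preserves the law of the stacks.*

*Proof.* Fix a count vector and a permutation in its group. The permutation preserves the law of the i.i.d. stacks. By Lemma 1, applied to it and to its inverse, it also preserves the event that this count vector occurs. Average over the group and sum over the countably many count vectors. □

> **Algorithm 1: Shuffle$(S)$**
> 1. Mark the steps once and list the legs from each cell.
> 2. In each list, permute all legs but the last uniformly at random.
> 3. Starting from the initial leg, rebuild the trajectory from the lists.

**Theorem 1.** *Shuffle returns a permutation of the locations of $S$ in $O(n)$ operations. Suppose $S$ is neutral, and let $S^1,\dots,S^J$ be independent shuffles with the same marks. Then $S,S^1,\dots,S^J$ are exchangeable. If $R$ is also independent of $S$, then for every statistic $T$,*

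$$\frac{1+\#\{i:T(R,S^i)\ge T(R,S)\}}{J+1}$$

*is a valid p-value.*

*Proof.* The output is a permutation by Lemma 1. By Lemma 2, we may first shuffle the original stacks without changing their law. The $J+1$ trajectories are then conditionally i.i.d. given the original stacks. This gives exchangeability, and the p-value is the usual rank p-value. □

Each shuffle has the law of $S$. It therefore obeys every speed limit, barrier or daily pattern that the model imposes, including those encoded in the unknown landscape.

## 4. COMPUTING A DIRECTED SIGNIFICANCE VALUE

If $R$ reacts to $S$, we cannot hold $R$ fixed while shuffling $S$. We instead reveal the shuffle one leg at a time.

Fix an integer $b\ge1$ and a real number $\vartheta$. Put $\rho_t(y)=e^{\vartheta g(r_t,y)}$. Suppose step $t$ is the $j$-th marked step out of $h$, so that $s_t=y_{h,j}$. Define

$$k_t=n_h-j,\qquad a_{t,m}=\frac1m\sum_{i=0}^{m-1}\rho_t(y_{h,j+i}).$$

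Thus $a_{t,m}$ averages the present destination and the next $m-1$ destinations from the same cell. All of them are scored against the *present* position of $R$.

**Definition 4.1.** *(Evidence) The evidence $E(\vartheta)$ is given by*

$$\ln E(\vartheta)=\frac1b\sum_{t\text{ marked}}\ \sum_{m=1}^{\min(b,k_t)}\ln\frac{\rho_t(s_t)}{a_{t,m}} .$$

*The directed significance value is $\max\{0,1-1/E(\vartheta)\}$.*

The restriction $m\le k_t$ excludes the last departure from each cell.

> **Algorithm 2: Evidence$(R,S,\vartheta,b)$**
> 1. Mark the steps and list the marked destinations from each cell.
> 2. For each marked step $t$, compute $a_{t,1},\dots,a_{t,\min(b,k_t)}$ by running sums.
> 3. Return $E(\vartheta)$.

The algorithm takes $O(nb)$ operations.

**Theorem 2.** *If $S$ is neutral toward $R$, then $\mathbb E_0E(\vartheta)\le1$ for every landscape, policy, $n$, $b$ and $\vartheta$. Hence rejecting when $E(\vartheta)\ge1/\alpha$ has level $\alpha$. The same holds for any fixed weighted average over $\vartheta$ and $b$.*

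*Proof.* For $o\in\{0,\dots,b-1\}$, cut every stack after each index congruent to $o$ modulo $b$. Call the pieces *batches*. A batch of $h$ is *complete* if all its indices are less than $n_h$.

Let $E_o$ be the product of $\rho_t(s_t)/a_{t,m}$ over the marked steps in complete batches. Here $m$ counts the members of the batch from the present one onward. As $o$ varies, $m$ takes each value in $\{1,\dots,b\}$ once, and the batch is complete exactly when $m\le k_t$. So $E(\vartheta)$ is the geometric mean of the $E_o$. It is at most their arithmetic mean, and it suffices to prove $\mathbb E_0E_o=1$.

Permute each complete batch uniformly and independently. Generate $S$ from the new stacks, and generate $R$ from this new $S$ and $\omega$. By Lemma 2, the joint law is unchanged.

Now condition on the original legs and on $\omega$. By Lemma 1, the counts and the complete batches are fixed. Reveal the legs in the order in which they are read. Just before a leg is read, its starting time $t$ and the position $r_t$ are determined by the earlier legs. If the leg belongs to a complete batch, it is uniform among the $m$ unread members of that batch. The number $a_{t,m}$ is the average of $\rho_t$ over the first points of these members.

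Each factor of $E_o$ therefore has conditional mean one, so $\mathbb E_0E_o=1$. Markov's inequality gives the level. □

## 5. THE PRICE OF AN UNKNOWN LANDSCAPE

### 5.1 A Bound for Every Policy

For each cell $h$, choose measurable sets $T_h$ and $A_h$ such that

- $P(x,T_h)=1$ for all $x\in h$;
- $g(r,y)=0$ whenever $r\notin A_h$ and $y\in T_h$.

A speed limit and a meeting radius provide such sets. A step $t$ out of $h$ is an *encounter* if $r_t\in A_h$. We use three counts.

- $N$ is the number of encounters.
- $W$ is the number of encounters among the last $b$ marked steps out of each cell. These encounters lack a full set of later departures.
- $\Pi$ is the number of pairs $t\le t'$ of marked encounters out of the same cell whose stack indices differ by less than $b$. We put $O=\Pi/b$. It measures how often the later departures are themselves encounters.

For $\delta\in(0,1/2]$, write

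$$G=\theta^2N+\ln(1/\delta).$$

Throughout, $|\theta|\le1/2$ and $a=1.3|\theta|\ge e^{|\theta|}-1$. All laws include the marks. The marks have the same conditional law under $\mathbb P_0$ and $\mathbb P_\theta$, so the likelihood ratio is still $L(\theta)$.

**Lemma 3.** *If $\mathbb E_0e^F\le1$, then $\mathbb P_\theta(F>2G)\le\delta$.*

*Proof.* Outside encounters, the factors of $L(\theta)$ equal one. At an encounter, the factor has conditional mean one under $\mathbb P_0$ and lies within $a$ of one. Its second moment is then at most $1+a^2\le e^{2\theta^2}$. Hence $\mathbb E_0[L(\theta)^2e^{-2\theta^2N}]\le1$. By Cauchy–Schwarz,

$$\mathbb E_\theta\, e^{F/2-\theta^2N}=\mathbb E_0\big[L(\theta)e^{-\theta^2N}e^{F/2}\big]\le1 .$$

Apply Markov's inequality. □

**Theorem 3.** *Let $|\vartheta|\le|\theta|\le1/2$, $\lambda\ge1$ and $\lambda|\theta|\le1/2$. For every landscape and every policy, with $\mathbb P_\theta$-probability at least $1-\delta$,*

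$$\ln E(\vartheta)\ \ge\ \ln L(\vartheta)-\Delta,\qquad \Delta=4\lambda\theta^2(\varepsilon N+O)+\frac{2G}{\lambda}+|\theta|W .$$

*Proof.* We work under $\mathbb P_0$ and then apply Lemma 3. Any ratio of two averages of $\rho_t$ lies in $[e^{-|\theta|},e^{|\theta|}]$, and so within $a$ of one.

*Completing the statistic.* Define $E'$ like $E(\vartheta)$, but let $m$ run up to $b$ at every marked step, using unread stack entries where needed. The added terms occur only at the last $b$ marked steps of a cell. They vanish outside encounters, and each logarithm is at most $|\theta|$ in absolute value. Therefore

$$\ln E(\vartheta)\ge\ln E'-|\theta|W. \tag{1}$$

*Linearizing the loss.* For a step $t$ out of $h$, write $P\rho_t=\int\rho_t\,dP(s_{t-1},\cdot)$ and $Q_h\rho_t=\int\rho_t\,dQ_h$. Put

$$\zeta_t=\begin{cases}Q_h\rho_t/P\rho_t-1,&t\text{ marked},\\ \rho_t(s_t)/P\rho_t-1,&t\text{ unmarked}.\end{cases}$$

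For marked $t$, put $\xi_t=\rho_t/Q_h\rho_t-1$. Define weights $w_i=\frac1b\sum_{m=i+1}^b\frac1m$ for $0\le i<b$.

Let $t(h,j)$ be the $j$-th marked step out of $h$. Applying $\ln z\le z-1$ and collecting terms by stack entry gives

$$\ln L(\vartheta)-\ln E'\le\sum_t\zeta_t+\sum_{h,j}\Xi_{h,j}(y_{h,j}),\qquad \Xi_{h,j}=\sum_iw_i\,\xi_{t(h,j-i)} . \tag{2}$$

The last sum is over $0\le i<b$ with $1\le j-i\le n_h$. We have $Q_h\Xi_{h,j}=0$ and $|\Xi_{h,j}|\le a\,c_{h,j}$ almost everywhere for $Q_h$, where

$$c_{h,j}=\sum_iw_i\,\mathbf 1\{t(h,j-i)\text{ is an encounter}\}.$$

*The exponential moment.* For $t=1,\dots,n$, first reveal $r_t$. Next reveal the mark, together with $s_t$ if the step is unmarked. Then reveal $s_t$ if the step is marked. After time $n$, reveal the finitely many unread entries that occur in (2).

Given the past and $r_t$, the variable $\zeta_t$ has mean zero. It vanishes outside encounters, and $|\zeta_t|\le a$. Let $p=\varepsilon(s_{t-1})$. If $p<1/2$, the zero mean forces its value on a marked step to be at most $pa/(1-p)$ in absolute value. Its second moment is then at most

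$$\frac{p^2a^2}{1-p}+pa^2\le2pa^2 .$$

The same bound is trivial if $p\ge1/2$. Since $\lambda a\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\lambda\zeta_t}$ at an encounter is at most $e^{2\lambda^2a^2\varepsilon}$.

Each $\Xi_{h,j}$ is known before $y_{h,j}$ is revealed, and $y_{h,j}$ then has law $Q_h$. By Hoeffding's lemma, the conditional mean of $e^{\lambda\Xi_{h,j}(y_{h,j})}$ is at most $e^{\lambda^2a^2c_{h,j}^2/2}$.

To sum these bounds, note that

$$\sum_iw_i^2=\frac1{b^2}\sum_{m,m'\le b}\frac1{\max(m,m')}\le\frac2b .$$

Expand $\sum_{h,j}c_{h,j}^2$ over ordered pairs of encounters. At most $2\Pi$ pairs contribute, and by Cauchy–Schwarz each contributes at most $2/b$. Thus $\sum c_{h,j}^2\le4O$.

Successive conditioning, together with (1), (2) and $2a^2\le4\theta^2$, now gives $\mathbb E_0e^F\le1$ for

$$F=\lambda\big(\ln L(\vartheta)-\ln E(\vartheta)-|\theta|W\big)-4\lambda^2\theta^2(\varepsilon N+O).$$

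This variable depends only on the marked trajectories, so Lemma 3 applies. □

If the sets $A_h$ and an upper bound on $\varepsilon$ are known, then $\Delta$ can be computed from the data. This gives a confidence set for the degree of the relationship.

**Corollary 1.** *Fix in advance a weighted average $\bar E$ of the $E(\vartheta)$, and an admissible $\lambda$ for each $\theta$. If the data follow $\mathbb P_\theta$ with $|\theta|\le1/2$, then for every landscape and policy the set*

$$\{\theta\in[-\tfrac12,\tfrac12]:\ \ln\bar E\le\ln E(\theta)+\Delta(\theta)+\ln(1/\delta)\}$$

*contains the true degree with probability at least $1-2\delta$.*

*Proof.* By Theorem 2, $\mathbb E_\theta[\bar E/L(\theta)]=\mathbb E_0\bar E\le1$. So $\ln\bar E\le\ln L(\theta)+\ln(1/\delta)$ with probability at least $1-\delta$. Apply Theorem 3 with $\vartheta=\theta$. □

### 5.2 Matching the Oracle

One might expect $W$ to be large until $S$ has explored its territory thoroughly. In fact $W$ is small for a different reason. Each cell has only $b$ final departures, and a dispersing partner is rarely present at them.

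**Definition 5.1.** *(Dispersal) A law for $R$ that does not depend on $S$ is $(\ell,\beta,K)$-dispersing, where $\ell,K\ge1$ and $\ell$ is an integer, if the following hold.*

1. *For all $h$ and $t\ge1$, $\Pr[r_{t+\ell}\in A_h\mid r_1,\dots,r_t]\le\beta$.*
2. *For all $t\ge0$, distinct cells $h_i$ and distinct times $u_i>t$,*
$$\sum_i\Pr[r_{u_i}\in A_{h_i}\mid r_1,\dots,r_t]\le K .$$

We also allow $R$ to react to $S$. A policy is *$\theta$-close* to such a law if it agrees with that law except immediately after an encounter. After an encounter, the next position may have any density between $e^{-|\theta|}$ and $e^{|\theta|}$ with respect to the law's conditional distribution.

**Theorem 4.** *Let the policy of $R$ be $\theta$-close to an $(\ell,\beta,K)$-dispersing law. Suppose*

$$\varepsilon\le\beta\le\tfrac12,\qquad b\ge\ell/\beta,\qquad |\vartheta|\le|\theta|\le\frac{\sqrt\beta}{bK}.$$

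*Then, for every $n$ and with $\mathbb P_\theta$-probability at least $1-3\delta$,*

$$\ln E(\vartheta)\ \ge\ \ln L(\vartheta)-40\sqrt\beta\,\big(\theta^2N+\ln(1/\delta)\big).$$

*Proof.* Let $\mathbb P_*$ be the law under which $S$ is neutral and $R$ independently follows the dispersing law. Each encounter contributes at most two nontrivial factors to $d\mathbb P_\theta/d\mathbb P_*$, one for each object. Each has conditional mean one and lies within $a$ of one. The proof of Lemma 3, with $2\theta^2N$ in place of $\theta^2N$, shows that

$$\mathbb E_*e^F\le1\quad\Longrightarrow\quad\mathbb P_\theta(F>4G)\le\delta. \tag{3}$$

Under $\mathbb P_*$, condition on the marked trajectory $S$. Let $I_u$ indicate that step $u$ is an encounter.

*Bounding $O$.* For a marked step $u$, let $v_u$ count the earlier marked encounters out of the same cell whose index gap from $u$ lies in $[\ell,b)$. Put $v_u=0$ for unmarked steps. Then

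$$v_u\le b,\qquad \sum_uv_u\le bN,\qquad \Pi\le\ell N+\sum_uv_uI_u .$$

The steps counted by $v_u$ occur no later than time $u-\ell$. So $v_u$ is determined by $r_1,\dots,r_{u-\ell}$. Condition 1 and the inequality $e^z\le1+2z$ on $[0,1]$ give

$$\mathbb E_*\big[e^{v_u(I_u-2\beta)/b}\mid S,r_1,\dots,r_{u-\ell}\big]\le1 .$$

Multiply these bounds within each residue class of $u$ modulo $\ell$, and use convexity across the $\ell$ classes. This gives

$$\mathbb E_*\exp\Big(\frac1{b\ell}\sum_uv_u(I_u-2\beta)\Big)\le1 .$$

By (3), with $\mathbb P_\theta$-probability at least $1-\delta$,

$$O\le(\ell/b+2\beta)N+4\ell G\le3\beta N+4\ell G. \tag{4}$$

*Bounding $W$.* The steps eligible for $W$ split into $b$ lists, where list $i$ contains the $i$-th last marked step of each cell. Within a list, both the cells and the times are distinct. By condition 2, the conditional expected number of eligible encounters after any time is at most $bK$.

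Successive conditioning, as in Khas'minskii's lemma, gives $\mathbb E_*\binom Wj\le(bK)^j$. With $z=1/(2bK)$, it follows that $\mathbb E_*(1+z)^W\le2$. We have $\ln(1+z)\ge1/(3bK)$ and $\ln2\le G$. So by (3), with $\mathbb P_\theta$-probability at least $1-\delta$,

$$W\le3bK(4G+\ln2)\le15bKG. \tag{5}$$

*Combining the bounds.* Since $b\ge2$, the choice $\lambda=\beta^{-1/2}$ is admissible in Theorem 3. Our assumptions also give $\lambda\theta^2\ell\le\sqrt\beta/4$. By (4) and (5),

$$\Delta\le16\sqrt\beta\,\theta^2N+16\lambda\theta^2\ell G+2\sqrt\beta\,G+15|\theta|bKG\le37\sqrt\beta\,G .\qquad\square$$

We now turn this into a detection threshold. Let $\sigma_t^2$ be the variance of $g(r_t,\cdot)$ under $P(s_{t-1},\cdot)$, and let $V=\sum_t\sigma_t^2$. When $g$ is an indicator and each meeting is individually unlikely, $V$ is close to the sum of the meeting probabilities of an undisturbed step.

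**Corollary 2.** *For all $\kappa,\sigma,\delta\in(0,1)$ there are $\eta,\beta_0,\alpha_0>0$ with the following property. Assume the hypotheses of Theorem 4 with $\beta\le\beta_0$ and $\theta\ne0$. Let $\alpha\le\alpha_0$ and*

$$V^*=\frac{2\ln(1/\alpha)}{\theta^2}.$$

*(a) If $\vartheta/\theta\in[1-\eta,1]$, then*

$$\mathbb P_\theta\big[V\ge\max\{(1+\kappa)V^*,\sigma^2N\}\text{ and }E(\vartheta)<1/\alpha\big]\le\delta .$$

*(b) Every test of level $\alpha$ under $\mathbb P_0$, even one that knows the landscape, the policy and $\theta$, satisfies*

$$\mathbb P_\theta\big[V\le(1-\kappa)V^*\text{ and the test rejects}\big]\le\delta .$$

*Proof.* Let $|\theta|\le\eta\le1/2$ and $\delta'=\delta/6$. Let $\psi_t$ be the cumulant generating function of the centered variable $g(r_t,\cdot)$ under $P(s_{t-1},\cdot)$.

For $|z|\le2|\theta|$, tilting by $z$ changes the density by a factor in $[e^{-2|\theta|},e^{2|\theta|}]$. So $\psi_t''(z)$ is within the same factor of $\sigma_t^2$.

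Let $L_t$ be the $t$-th factor of $L(\vartheta)$, where $\vartheta/\theta\in[1-\eta,1]$. For $v=\pm\eta$,

$$\ln\mathbb E_\theta[L_t^v\mid\text{past},r_t]=\psi_t(\theta+v\vartheta)-\psi_t(\theta)-v\psi_t(\vartheta)=\tfrac12v\theta^2\sigma_t^2\,(1+c_t),$$

where $|c_t|$ is at most an absolute constant times $\eta$. Apply Markov's inequality to the two normalized products. With probability at least $1-2\delta'$,

$$\big|\ln L(\vartheta)-\tfrac12\theta^2V\big|\le C\eta\,\theta^2V+\eta^{-1}\ln(1/\delta'), \tag{6}$$

where $C$ is absolute.

Choose $\eta$ with $C\eta\le\kappa/16$. Choose $\beta_0$ with $\sqrt{\beta_0}\le\eta$ and $40\sqrt{\beta_0}\le\kappa\sigma^2/16$. Put $C'=(\eta^{-1}+40)\ln(1/\delta')$.

For (a), combine (6) with Theorem 4. Outside an event of probability $5\delta'$, the stated lower bound on $V$ implies

$$\ln E(\vartheta)\ge(\tfrac12-\tfrac\kappa8)\theta^2V-C'\ge(1+\tfrac\kappa2)\ln(1/\alpha)-C' .$$

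This is at least $\ln(1/\alpha)$ for small $\alpha$.

For (b), use (6) with $\vartheta=\theta$. Outside an event of probability $2\delta'$, the bound $V\le(1-\kappa)V^*$ implies $L(\theta)\le e^{C'}\alpha^{\kappa/2-1}$. Where this holds, the rejection event has $\mathbb P_\theta$-probability at most $e^{C'}\alpha^{\kappa/2}$. This is at most $\delta'$ for small $\alpha$. □

The degree need not be known in advance. Average the evidence over $\vartheta=\pm(1-\eta)^j$, $j\ge1$, with weights $1/(4j^2)$. By Theorem 2, this is valid. For fixed $\eta$, it adds a term of order $\ln\ln(1/|\theta|)$ to $\ln(1/\alpha)$ in part (a).

### 5.3 Random Walks Disperse

**Proposition 1.** *Let $R$ be the lazy simple random walk, from any start, on a connected graph with $M$ vertices and maximum degree at most $d_0$. Suppose each $A_h$ has at most $D$ vertices and each vertex lies in at most $D$ of these sets. Fix $\beta>0$.*

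*For $M$ large enough in terms of $\beta,d_0,D$, the walk is $(\ell,\beta,K)$-dispersing. The lag $\ell$ depends only on $\beta,d_0,D$, and $K\le C\ln M$ with $C$ depending only on $d_0,D$. If the spectral gap is bounded below, $K$ is bounded independently of $M$.*

*Proof.* Let $p_u$ be the $u$-step transition probabilities and $\pi$ the stationary law.

*Condition 1.* A standard bound gives $p_u(x,x)-\pi(x)\le C_1/\sqrt u$, with $C_1$ depending only on $d_0$ [12, Theorem 17.17]. The eigenvalues are nonnegative, so Cauchy–Schwarz in the spectral expansion gives

$$p_u(x,y)\le d_0/M+C_1\sqrt{d_0/u}.$$

Sum over $y\in A_h$, and take $\ell$ and $M$ large.

*Condition 2.* The sum in Definition 5.1 is at most $D\max_x\sum_y\sup_{u\ge0}p_u(x,y)$. Starr's inequality [19] states that a reversible transition operator $H$ satisfies

$$\big\|\sup_u|H^{2u}f|\big\|_q\le\frac q{q-1}\|f\|_q\qquad\text{in }L^q(\pi),\ 1<q<\infty .$$

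Take $f=\mathbf 1_x/\pi(x)$, so that $p_u(x,y)=\pi(y)H^uf(y)$. Choose $q$ with $q/(q-1)=\max\{2,\ln(1/\pi(x))\}$, so that $\|f\|_q\le e$. Applying the inequality to $f$ and to $Hf$ yields

$$\sum_y\sup_up_u(x,y)\le2e\max\{2,\ln(d_0M)\}.$$

If the gap is at least $\gamma$, then $p_u(x,y)\le\pi(y)+\sqrt{d_0}(1-\gamma)^u$. The cells and the times in condition 2 are distinct, so $K=D(1+\sqrt{d_0}/\gamma)$ suffices. □

For example, let $S$ be any unknown nearest-neighbor chain on such a graph, with singleton cells, and let a meeting mean sharing a vertex. Then $\varepsilon=0$, and we can take $D=d_0+1$. On every large connected graph of bounded degree, Corollary 2 applies to all $0<|\theta|\le c/\ln M$. On expanders it applies to all $0<|\theta|\le c$. In both cases $c>0$ is independent of $M$ and of the transition probabilities of $S$.

### 5.4 What Cannot Be Removed

Some movement of $R$ and some returns of $S$ are necessary.

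**Proposition 2.** *(a) If $R$ stays at a fixed point, no test valid for all landscapes has power above $\alpha$ against $\mathbb P_\theta$.*

*(b) A test of level $\alpha$ for all Markov kernels and all policies rejects with probability at most $\alpha$ on every input in which $s_0,\dots,s_{n-1}$ are distinct.*

*Proof.* For (a), if $R$ stays at $r$, then $\mathbb P_\theta$ is neutral for the landscape $e^{\theta g(r,y)}\mu_h(dy)$. For (b), the input occurs with probability one under a deterministic kernel sending $s_{t-1}$ to $s_t$ and a deterministic policy. □

In continuous space, locations typically never repeat. Part (b) therefore shows that some restriction on the kernel, such as a known $\varphi$, is unavoidable there. It is a simple relative of the impossibility theorem of Shah and Peters [18].

## 6. RELATED WORK

The uniform permutation test of Li et al. [13] is valid when the locations are exchangeable in time. Shift tests [9, 22] allow arbitrary autocorrelation when one series is stationary. Recent work characterizes when independence of stationary ergodic processes can be tested consistently [21], and studies valid Monte Carlo tests with restricted permutations [3]. A test of independence does not identify which object reacts. Our test makes a different assumption: it needs the Markov property of one object, and no stationarity of either.

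Step-selection analysis estimates directed interactions [8, 17] by fitting a habitat model. Universal inference [20] gives finite-sample validity for composite hypotheses by maximizing the null likelihood, and so pays for fitting the landscape. The loss in Theorem 4 has no additive term for the number of landscape parameters.

For finite Markov chains, conditioning on transition counts and sampling Eulerian trails is classical [1, 5, 6, 11]. Pethel and Hahs [23] use it to test independence. Splitting a chain at regenerations is due to Nummelin [15], and retrospective marking appears in Mykland, Tierney and Yu [14]. Bertail and Clémençon [4] use regeneration blocks for a bootstrap. Theorem 1 combines these ideas with the observation that the unknown landscape cancels from the marking probability.

Comparing an observation with future observations to remove a fixed effect under feedback is the idea of forward orthogonal deviations in panel data [2]. Revealing a multiset and then betting on its order appears in sequential testing [7, 24]. The ratio $\rho_t(s_t)/a_{t,m}$ has the form of the contrastive score of [16].

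To our knowledge, two things are new here. The first is exact validity under arbitrary feedback when the trajectory itself determines which comparisons exist. The second is the comparison with the oracle in Theorems 3 and 4, which needs neither smoothness of the landscape nor mixing of the tested object.

## 7. DISCUSSION

Neutrality includes the assumption that the recorded state of $S$ is Markov. Hidden behavioral states, a reaction to a third object, or an unrecorded resource that changes over time can each violate it. A rejection indicates a reaction to $R$ only when such explanations are excluded or are included in the state.

The sharp threshold is proved for weak reactions and small levels. For degrees up to 1/2 and arbitrary pursuit, we prove only the data-dependent bound of Theorem 3. We do not know whether the factor $\ln M$ in the permitted degree is necessary. The results are theoretical, and we have not evaluated the algorithms on tracking data.

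## 8. CONCLUSION

For Markov movements with an unknown landscape, and a known mobility kernel in continuous space, trajectories can be permuted in linear time without changing their law. Comparing each step with later departures from the same cell gives a finite-sample test of who reacts to whom, valid under any pursuit. For weak reactions, fine cells and a dispersing partner, this test needs asymptotically no more information than an oracle that knows the landscape.
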